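# A Short Proof of the Characterization of Projective Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational model is projective if its distributions for different domain sizes are marginals of one another. Jaeger and Schulte showed that such models correspond to a class of latent variable models, called AHK models, and that the same class describes the substructure frequencies of large worlds. Their proof imports the Aldous–Hoover–Kallenberg theorem on exchangeable arrays. We give a short proof of their full result, for all arities, that uses no representation theorem. One relabeling of the domain shows that an infinite exchangeable world is a Bayesian network. Sampling this network gives a latent variable model, and sorting the domain by random keys makes the model permutation equivariant. The statements about substructure frequencies then follow from one estimate for the probability that two samples coincide.

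## 1 Introduction

A generative model for relational data specifies a distribution $Q^{(n)}$ on worlds of each size $n$. When the model is projective, the probability of a query does not depend on the size of the surrounding domain. Jaeger and Schulte [2020] determined which distributions on small worlds belong to a projective model, and which are limits of substructure frequencies of single large worlds.

Their theorem is easy to state, but its proof rests on a substantial theory. The central step applies the representation theorem for jointly exchangeable arrays of arbitrary dimension [Kallenberg, 2005, Lemma 7.25]. Other steps use a large deviation bound for U-statistics and Straszewicz's theorem on exposed points.

In this paper we prove the theorem directly, including the array representation that it needs. The main saving comes from treating independence and symmetry separately. We first build a model that may depend on the order of the domain elements. This takes one conditional independence statement, with the same short proof for every arity. We then impose symmetry on the finished model by one formula.

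Beyond elementary measure theory and conditional expectation, we use two textbook facts. Consistent finite-dimensional distributions for countably many bits extend to a joint distribution (Kolmogorov). The convex hull of a compact subset of $\mathbb R^d$ is compact (Carathéodory).

## 2 Related Work

**Exchangeability.** The array representation is due to Hoover [1979] and Aldous [1981]. The proofs closest to ours are the probabilistic ones of Kallenberg [2005, Chapter 7] and Austin [2008]. Both combine conditional independence with an induction on the dimension, and maintain symmetry throughout the construction. Other routes use ultraproducts [Elek and Szegedy, 2012; Aroskar and Cummings, 2014] or regularity lemmas [Zhao, 2015]. Chen et al. [2024] give a categorical proof for separately exchangeable matrices.

Our tools come from this literature. Conditioning on an infinite set of extra elements goes back to Aldous's proof, which credits Kingman, and is central in Austin's. Our independence statement is of the kind used by Hoover, Kallenberg and Austin, and the $L^2$ argument for it is Kallenberg's [2005, Lemma 1.3]. Crane and Towsner [2018, Remark 2.7] observe that the latent variables of single elements can supply an ordering, and Jaeger and Schulte orient edges this way in an example. Our contribution is an arrangement of these tools that removes both the induction over lower-dimensional arrays and the need for symmetric sampling functions.

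**Substructure Frequencies.** Like Jaeger and Schulte, we obtain projective families by the compactness argument of graph limit theory. Our second moment calculation adapts those of Lovász and Szegedy [2006] and Diaconis and Janson [2008].

## 3 Background

Let $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. A tuple $\mathbf i=(i_1,\dots,i_m)$ always has distinct entries, and is identified with an injection defined on $[m]$. Juxtaposition of maps means composition, $\overset d=$ means equality in distribution, and $\|\cdot\|$ is the Euclidean norm.

**Relations and Possible Worlds.** Fix a finite signature $S$ whose relations have positive arities, the largest being $a$. An *atom* over a set $V$ is an expression $r(v_1,\dots,v_d)$ with $r\in S$ of arity $d$ and arguments from $V$, which may repeat. A *world* on $V$ gives each atom a truth value. The set of worlds on $[n]$ is $\Omega^{(n)}$.

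**Relational Substructures.** For a world $\omega$ on $V$ and an injection $\phi:V'\to V$, the world $\omega{\downarrow}\phi$ on $V'$ gives $r(v_1,\dots,v_d)$ the value that $\omega$ gives $r(\phi v_1,\dots,\phi v_d)$. For an array $u=(u_J)$ indexed by subsets of $V$, we similarly put $(u{\downarrow}\phi)_J=u_{\phi(J)}$. In both cases, applying ${\downarrow}\phi$ and then ${\downarrow}\psi$ is the same as applying ${\downarrow}\phi\psi$. We abbreviate ${\downarrow}(1,\dots,m)$ to ${\downarrow}[m]$, and also use this notation for marginal distributions.

Let $\mathcal T_m$ be the set of truth assignments to the atoms whose set of arguments is exactly $[m]$. Permutations of $[m]$ act on $\mathcal T_m$ by ${\downarrow}$. For $\omega\in\Omega^{(m)}$, let $D_m(\omega)\in\mathcal T_m$ be the restriction of $\omega$ to these atoms. Specifying a world $\omega$ on $[n]$ amounts to choosing $D_m(\omega{\downarrow}\mathbf i)$ for each increasing tuple $\mathbf i$ of length $m\in[a]$.

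## 4 Worldlet Frequencies and Distribution Families

The notions in this section are those of Jaeger and Schulte. For $\omega\in\Omega^{(n)}$ and $k\le n$, the *frequency distribution* $P^{(k)}(\cdot\mid\omega)$ is the law of the small world, or *worldlet*, $\omega{\downarrow}\mathbf i$, where $\mathbf i:[k]\to[n]$ is a uniformly random injection. Its average over $\omega\sim Q^{(n)}$ is written $P^{(k)}\circ Q^{(n)}$.

**Definition 1.** A distribution on $\Omega^{(n)}$ is *exchangeable* if it is invariant under all permutations of $[n]$. A family $(Q^{(n)})_n$ is *projective* if its members are exchangeable and $Q^{(n)}{\downarrow}[m]=Q^{(m)}$ whenever $m<n$.

**Definition 2.** An exchangeable distribution $Q$ on $\Omega^{(k)}$ is

- *extendable* if for each $n>k$ some $Q^{(n)}$ satisfies $P^{(k)}\circ Q^{(n)}=Q$;
- *projective extendable* if these $Q^{(n)}$ can be taken from one projective family;
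- a *domain sampling distribution* if there are worlds $\omega_n\in\Omega^{(n)}$, one for each $n\ge k$, with $P^{(k)}(\cdot\mid\omega_n)\to Q$.

Under an exchangeable $Q^{(n)}$, all $k$-tuples induce the same worldlet distribution, so

$$P^{(k)}\circ Q^{(n)}=Q^{(n)}{\downarrow}[k].\tag{1}$$

Thus $Q$ is projective extendable exactly when it is the $k$th member of a projective family.

## 5 The Representation Theorem

We define AHK models in two stages, so that the symmetry requirement can be handled on its own.

**Definition 3.** An *ordered model* $\mathbf f$ consists of Borel functions $f^m:[0,1]^{2^m}\to\mathcal T_m$ for $m\in[a]$, with arguments indexed by the subsets of $[m]$. It maps an array $u=(u_J)_{J\subseteq[n]}$ to the world $\mathbf f(u)\in\Omega^{(n)}$ given by

$$D_m(\mathbf f(u){\downarrow}\mathbf i)=f^m(u{\downarrow}\mathbf i)\qquad\text{for increasing }\mathbf i:[m]\to[n].\tag{2}$$

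We write $\mathbf f{\downarrow}[n]$ for the law of $\mathbf f(U)$, where the $U_J$ are independent and uniform on $[0,1]$. The model is an *AHK model* if it is *permutation equivariant*:

$$f^m(u{\downarrow}\pi)=f^m(u){\downarrow}\pi\qquad\text{for all }m,\ u\text{ and permutations }\pi\text{ of }[m].$$

It is an *AHK$^-$ model* if, in addition, no $f^m$ depends on $u_\emptyset$.

Only the $U_J$ with $|J|\le a$ are ever read, so these are the AHK and AHK$^-$ models of Jaeger and Schulte. The first proposition below is their easy direction. The next two give its converse.

**Proposition 1.** *An AHK model satisfies $\mathbf f(u){\downarrow}\phi=\mathbf f(u{\downarrow}\phi)$ for all injections $\phi:[l]\to[n]$. Hence $(\mathbf f{\downarrow}[n])_n$ is projective.*

**Proposition 2.** *For every projective family $(Q^{(n)})_n$ there is an ordered model $\mathbf h$ with $\mathbf h{\downarrow}[n]=Q^{(n)}$ for all $n$.*

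**Proposition 3.** *If $\mathbf h$ is an ordered model and every $\mathbf h{\downarrow}[n]$ is exchangeable, then there is an AHK model $\mathbf f$ with $\mathbf f{\downarrow}[n]=\mathbf h{\downarrow}[n]$ for all $n$.*

**Example 1.** For $i<j$, draw the edge $i\to j$ if $U_{\{i,j\}}<1/2$, and the edge $j\to i$ otherwise. This ordered model generates a uniform random tournament. The distribution is exchangeable, but the rule is not equivariant, since it refers to the order of $i$ and $j$. Now give each element an independent uniform key, and read "$i<j$" as a comparison of keys. The distribution is unchanged, and the rule no longer refers to labels. Proposition 3 applies this change to an arbitrary ordered model.

**Theorem 1** (Jaeger and Schulte). *Let $k\ge a$, and let $Q$ be an exchangeable distribution on $\Omega^{(k)}$. Consider the following properties.*

- **(A)** *$Q$ is a domain sampling distribution.*
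- **(B)** *$Q=\mathbf f{\downarrow}[k]$ for some AHK$^-$ model $\mathbf f$.*
- **(C)** *$Q$ is a convex combination of finitely many domain sampling distributions.*
- **(D)** *$Q$ is extendable.*
- **(E)** *$Q$ is projective extendable.*
- **(F)** *$Q=\mathbf f{\downarrow}[k]$ for some AHK model $\mathbf f$.*

*Then*

$$\mathbf{(A)}\Leftrightarrow\mathbf{(B)}\Rightarrow\mathbf{(C)}\Leftrightarrow\mathbf{(D)}\Leftrightarrow\mathbf{(E)}\Leftrightarrow\mathbf{(F)}.$$

The appendix contains complete proofs of the propositions and the theorem.

## 6 Discussion

The table compares our proof with the original one, taken together with the probabilistic proofs of the array theorem on which it depends.

| Step | Earlier argument | This paper |
|---|---|---|
| Latent variables | Induction over exchangeable arrays of lower dimension | One relabeling, then sequential sampling |
| Equivariance | Symmetric codings or kernels at every level | One sorting step |
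| (A) ⇒ (B) | Independence of $U_\emptyset$ from every finite family of data variables | One variance vanishes, by estimate (6) |
| (B) ⇒ (A) | A second sampling scheme and Hoeffding's bound for U-statistics | The same estimate (6) |
| Finite mixtures | Straszewicz's theorem and a lemma on nested polytopes | Averaging over $U_\emptyset$ |

The implication (A) ⇒ (B) needs some care. Jaeger and Schulte use the independence of disjoint substructures, which they state without proof. It holds for the limit family they construct, but not for every AHK model representing $Q$.

**Example 2.** Take one unary relation and $k=1$. The uniform distribution on $\Omega^{(1)}$ is a domain sampling distribution. It is represented by the model in which $U_\emptyset$ decides, with equal probabilities, whether the relation holds everywhere or nowhere. No fixed value of $U_\emptyset$ reproduces it.

Our proof therefore carries one further number through the limit: the probability that two disjoint samples give the same worldlet. The estimate for this number also gives a rate that does not depend on the signature. For every $n\ge2k$, each domain sampling distribution lies within Euclidean distance $k/\sqrt n$ of the frequency distribution of some world of size $n$.

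## 7 Conclusion

We have derived the characterization of projective relational models without assuming any representation theorem, even de Finetti's. The functions of the resulting AHK model are built from three operations: splitting uniform variables, comparing them with conditional probabilities of atoms, and sorting. These probabilities are conditioned on infinitely many atoms, so the proof establishes existence and does not provide a learning algorithm.

# Appendix

## A Proofs for Section 5

We will use the fact that distributing the binary digits of a uniform variable on $[0,1]$ splits it, by a Borel map, into two or countably many independent uniform variables.

### Proof of Proposition 1

Every tuple has the form $\mathbf i\pi$ with $\mathbf i$ increasing and $\pi$ a permutation. Applying ${\downarrow}\pi$ to (2) and using equivariance shows that (2) holds for all tuples. So for every tuple $\mathbf i:[m]\to[l]$ with $m\in[a]$,

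$$D_m(\mathbf f(u){\downarrow}\phi\mathbf i)=f^m(u{\downarrow}\phi\mathbf i)=D_m(\mathbf f(u{\downarrow}\phi){\downarrow}\mathbf i),$$

which is the claimed identity. Since $U{\downarrow}\phi$ is again an array of independent uniform variables, exchangeability and projectivity follow. ∎

### Proof of Proposition 2

By Kolmogorov's theorem there is a random world $W$ on $\mathbb Z$ with $W{\downarrow}\mathbf i\sim Q^{(n)}$ for every injection $\mathbf i:[n]\to\mathbb Z$. Comparing finite-dimensional distributions gives

$$W{\downarrow}\phi\overset d=W\qquad\text{for every injection }\phi:\mathbb Z\to\mathbb Z.\tag{3}$$

Let $R=\{0,-1,-2,\dots\}$. For finite $I\subset\mathbb N$, the *block* $X_I$ is the restriction of $W$ to the atoms whose set of positive arguments is exactly $I$. Any other arguments of these atoms lie in $R$. Put

$$Y_I=(X_J)_{J\subsetneq I},\qquad Z_I=(X_J)_{J\not\supseteq I}.$$

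**Step 1: the blocks form a Bayesian network.** We claim that for every event $E$ determined by $X_I$,

$$\Pr(E\mid Z_I)=\Pr(E\mid Y_I)\quad\text{almost surely}.\tag{4}$$

By the monotone class theorem we may assume that $E$ depends on finitely many atoms of $X_I$. Choose a bijection $\phi:\mathbb Z\to R\cup I$ that fixes each element of $I$ and each argument of these atoms. This is possible because both sets are countably infinite and only finitely many values are prescribed.

Now $Z_I$ records exactly the atoms over $\mathbb Z$ that omit some element of $I$, while $Y_I$ records exactly the atoms over $R\cup I$ that omit some element of $I$. Replacing $W$ by $W{\downarrow}\phi$ therefore leaves $E$ unchanged and turns $Z_I$ into a re-indexed copy of $Y_I$. By (3), the variables $q=\Pr(E\mid Z_I)$ and $p=\Pr(E\mid Y_I)$ have the same distribution. Since $Y_I$ is part of $Z_I$, we also have $p=\mathbb E[q\mid Y_I]$. Hence

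$$\mathbb E[(q-p)^2]=\mathbb E[q^2]-\mathbb E[p^2]=0,$$

which proves (4).

**Step 2: sampling the network.** Let $\mathbf i$ be the increasing enumeration of a set $I\subset\mathbb N$ of size $m$, where $0\le m\le a$. Write $X_{\mathbf i}$ for $X_I$ with $i_1,\dots,i_m$ renamed as $1,\dots,m$. Let $Y_{\mathbf i}=(X_{\mathbf i\mathbf j})_{\mathbf j}$, where $\mathbf j$ ranges over the increasing tuples in $[m]$ of length less than $m$. This is $Y_I$, re-indexed.

Applying (3) to an injection that fixes $R$ pointwise and extends $\mathbf i$ shows that the law of $(Y_{\mathbf i},X_{\mathbf i})$ depends only on $m$. So Lemma 1 below gives one Borel function $g^m$ such that, for all increasing $\mathbf i$ of length $m$,

$$(Y_{\mathbf i},X_{\mathbf i})\overset d=(Y_{\mathbf i},g^m(Y_{\mathbf i},T)),\tag{5}$$

where $T$ is uniform and independent of $W$. No symmetry is required of $g^m$. Define recursively, for $m=0,\dots,a$,

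$$G^m(u)=g^m\big((G^{|\mathbf j|}(u{\downarrow}\mathbf j))_{\mathbf j},\,u_{[m]}\big),\qquad u\in[0,1]^{2^m}.$$

Fix $n$ and independent uniform variables $U=(U_J)_{J\subseteq[n]}$. Put $\tilde X_{\mathbf i}=G^m(U{\downarrow}\mathbf i)$ and $\tilde Y_{\mathbf i}=(\tilde X_{\mathbf i\mathbf j})_{\mathbf j}$. Then $\tilde X_{\mathbf i}=g^m(\tilde Y_{\mathbf i},U_I)$.

List the subsets of $[n]$ of size at most $a$ in order of nondecreasing size. The sets before $I$ include all its proper subsets and none of its supersets. The earlier blocks therefore include $Y_I$ and are part of $Z_I$. By (4) and (5), the conditional law of $X_{\mathbf i}$ given the earlier blocks is the law of $g^m(y,T)$ at $y=Y_{\mathbf i}$. The $\tilde X$-blocks obey the same rule, because the earlier ones do not read $U_I$. Induction along the list gives $(\tilde X_{\mathbf i})_{\mathbf i}\overset d=(X_{\mathbf i})_{\mathbf i}$.

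Finally, for $m\in[a]$, the coordinates of $X_{\mathbf i}$ with no argument in $R$ form $D_m(W{\downarrow}\mathbf i)$. Let $h^m$ consist of these coordinates of $G^m$. Then $\mathbf h$ does not depend on $n$, and $\mathbf h(U)\overset d=W{\downarrow}[n]\sim Q^{(n)}$. ∎

### Proof of Proposition 3

Let $t\mapsto(t',t'')$ split a uniform variable into two independent ones. For an array $u$, call $u'_{\{i\}}$ the *key* of $i$, and put $u''=(u''_J)_J$. If the keys of $u\in[0,1]^{2^m}$ are distinct, let $\sigma(1),\dots,\sigma(m)$ list $[m]$ by increasing key, and set

$$f^m(u)=h^m(u''{\downarrow}\sigma){\downarrow}\sigma^{-1}.$$

If two keys coincide, let $f^m(u)$ make all atoms false.

Equivariance is clear when two keys coincide. Otherwise the sorting permutation of $u{\downarrow}\pi$ is $\pi^{-1}\sigma$, and so

$$f^m(u{\downarrow}\pi)=h^m(u''{\downarrow}\sigma){\downarrow}\sigma^{-1}\pi=f^m(u){\downarrow}\pi.$$

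Thus $\mathbf f$ is an AHK model.

Now let $\sigma$ sort the almost surely distinct keys of $U=(U_J)_{J\subseteq[n]}$. The keys of $U{\downarrow}\sigma$ increase along every increasing tuple. Proposition 1 and the definition of $\mathbf f$ therefore give

$$\mathbf f(U){\downarrow}\sigma=\mathbf f(U{\downarrow}\sigma)=\mathbf h(U''{\downarrow}\sigma).$$

Since $\sigma$ is independent of $U''$, the right-hand side has conditional law $\mathbf h{\downarrow}[n]$ given $\sigma$. This law is exchangeable, so applying ${\downarrow}\sigma^{-1}$ preserves it. Hence $\mathbf f(U)\sim\mathbf h{\downarrow}[n]$. ∎

### Proof of Theorem 1

We start with three observations.

*Limits.* Let $M_n$ be a distribution on $\Omega^{(n)}$ for each $n>k$. By a diagonal argument there is a subsequence along which $P^{(m)}\circ M_n$ converges for every $m$. Each $P^{(m)}\circ M_n$ is exchangeable and has marginal $P^{(l)}\circ M_n$ on $[l]$ for $l<m$. So the limits form a projective family, which we call a *limit family* of $(M_n)$.

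*Coincidences.* Let $O\subseteq\Omega^{(2k)}$ be the set of worlds in which $(1,\dots,k)$ and $(k+1,\dots,2k)$ induce the same worldlet. For $\omega\in\Omega^{(n)}$ with $n\ge2k$,

$$\Big|\,P^{(2k)}(O\mid\omega)-\|P^{(k)}(\cdot\mid\omega)\|^2\,\Big|\le k^2/n.\tag{6}$$

Indeed, the squared norm is the probability that two independent uniform $k$-tuples induce the same worldlet in $\omega$. The first term is the probability of the same event, conditional on the tuples being disjoint. They fail to be disjoint with probability at most $k^2/n$.

*Fixing $U_\emptyset$.* Substituting a constant $x\in[0,1]$ for $u_\emptyset$ in an AHK model $\mathbf f$ gives an AHK$^-$ model. Let $Q_x$ be its distribution on $\Omega^{(k)}$. The worldlets on two disjoint $k$-tuples share no latent variable except $U_\emptyset$. Given $U_\emptyset=x$, they are therefore independent with law $Q_x$. By Fubini's theorem,

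$$\mathbf f{\downarrow}[k]=\int_0^1Q_x\,dx,\qquad(\mathbf f{\downarrow}[2k])(O)=\int_0^1\|Q_x\|^2\,dx.\tag{7}$$

**(D) ⇒ (E).** Choose $M_n$ with $P^{(k)}\circ M_n=Q$. A limit family of $(M_n)$ has $k$th member $Q$.

**(E) ⇒ (F).** Apply Propositions 2 and 3.

**(F) ⇒ (D).** Apply Proposition 1 and (1).

**(A) ⇒ (B).** Let $P^{(k)}(\cdot\mid\omega_n)\to Q$, and take a limit family of the point masses on the $\omega_n$. Its $k$th member is $Q$, and by (6) its member of size $2k$ gives $O$ probability $\|Q\|^2$. Represent the family by an AHK model, using Propositions 2 and 3. By (7),

$$\int_0^1\|Q_x-Q\|^2\,dx=\int_0^1\|Q_x\|^2\,dx-\|Q\|^2=0.$$

So $Q=Q_x$ for some $x$.

**(B) ⇒ (A).** Let the AHK$^-$ model $\mathbf f$ represent $Q$, so that $Q_x=Q$ for all $x$. For $n\ge2k$, draw $W_n\sim\mathbf f{\downarrow}[n]$ and put $F_n=P^{(k)}(\cdot\mid W_n)$. Proposition 1, (1) and (7) give $\mathbb E F_n=Q$ and $\mathbb E\,P^{(2k)}(O\mid W_n)=\|Q\|^2$. By (6),

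$$\mathbb E\|F_n-Q\|^2=\mathbb E\|F_n\|^2-\|Q\|^2\le k^2/n.$$

So some $\omega_n\in\Omega^{(n)}$ satisfies $\|P^{(k)}(\cdot\mid\omega_n)-Q\|\le k/\sqrt n$.

**(B) ⇒ (F).** Every AHK$^-$ model is an AHK model.

**(F) ⇒ (C).** Within the compact set of exchangeable distributions on $\Omega^{(k)}$, the domain sampling distributions are the zeros of the 1-Lipschitz function

$$\mu\mapsto\limsup_{n\to\infty}\ \min_{\omega\in\Omega^{(n)}}\|\mu-P^{(k)}(\cdot\mid\omega)\|.$$

They therefore form a compact set, and its convex hull is closed. This hull contains every $Q_x$, by (B) ⇒ (A). Hence it contains their average, which is $Q$ by (7).

**(C) ⇒ (D).** Each component of the mixture is extendable, by (A) ⇒ (B) ⇒ (F) ⇒ (D). For each $n$, mix their extensions with the same weights. ∎

It remains to justify (5). The following lemma is the binary case of the standard transfer, or "noise outsourcing", theorem [Kallenberg, 2002, Theorem 6.10].

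**Lemma 1.** *Let $X=(X^1,X^2,\dots)$ be a finite or infinite sequence of random bits, let $Y$ be a random element on the same probability space, and let $T$ be uniform on $[0,1]$ and independent of $Y$. There is a measurable $g$ with $(Y,g(Y,T))\overset d=(Y,X)$.*

*Proof.* Choose measurable functions $p_l$ with

$$p_l(Y,X^1,\dots,X^{l-1})=\Pr(X^l=1\mid Y,X^1,\dots,X^{l-1}).$$

Let $t\mapsto(t_1,t_2,\dots)$ split a uniform variable into independent ones. Define $g(y,t)=(x_1,x_2,\dots)$ by setting $x_l=1$ exactly when $t_l<p_l(y,x_1,\dots,x_{l-1})$. By induction on $l$, the joint law of $Y$ and the first $l$ bits is the same on both sides. These laws determine the full joint law. ∎
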